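\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\K}{\mathbf{K}}
\newcommand{\poss}{\widehat{\mathbf{K}}}
\newcommand{\Dk}{\mathbf{D}}
\newcommand{\Ck}{\mathbf{C}}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\until}{\mathbin{\mathcal{U}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Base}{\mathsf{Base}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\rd}{\mathrm{rd}}
\newcommand{\wrt}{\mathrm{wr}}
\newcommand{\f}[1]{\mathit{#1}}

\begin{document}

\title{Finite-state satisfiability for coalitional temporal-epistemic logics with perfect recall}
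\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when it is decidable whether a temporal-epistemic formula is satisfiable in a finite transition system whose agents have perfect recall. Each agent may be synchronous or asynchronous. The language extends LTL or CTL$^*$ with all individual knowledge operators and any chosen operators of distributed and common knowledge for groups. The problem is decidable exactly when there is no common knowledge and the groups with distributed knowledge are pairwise nested or disjoint and consist of synchronous agents. In these cases a tableau procedure builds a finite system whenever one exists, and the problem is 3EXPTIME-complete for one agent and TOWER-complete for several. In all other cases finite validity is not recursively axiomatizable. For linear-time formulae over finite synchronous systems with no learning and a unique initial state, satisfiability is EXPSPACE-complete.
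\end{abstract}

\section{Introduction}

One reason to test a specification of a multiagent system for satisfiability is to obtain a system that meets it. When knowledge and time do not interact, Goranko and Shkatov \cite{GS09} give a tableau procedure of this constructive kind for the linear-time logic with distributed and common knowledge of all coalitions. The logics in which they do interact, because agents have perfect recall or do not learn, were classified by Halpern and Vardi \cite{HV89}; see also \cite{HMV04}. Tableaux for the EXPSPACE cases of that classification are left as a challenge in \cite{GS09}.

For these interacting logics, however, satisfiability does not mean that a specification has a finite-state implementation. The models of \cite{HV89} are arbitrary sets of runs. In them an agent with a clock and perfect recall can know that a process will terminate and never come to know that it has. This cannot happen if the runs are the paths of a finite transition system (Example~\ref{ex:sync}). We therefore ask: \emph{given a formula, is there a finite transition system, with observation functions for the agents, that satisfies it under perfect recall?} No bound on the system is given, and all of its paths count as runs.

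Model checking such systems is well understood \cite{MS99,BMM24}, but trying all of them only semi-decides our question. Van der Meyden and Vardi \cite{MV98} synthesize a protocol for one agent in an environment that is given in advance. Dima \cite{Dima08} shows that satisfiability is undecidable for a branching-time logic in which each agent observes a prescribed set of atoms; for us, as in \cite{HV89}, the observations are part of the model sought. For the related logic HyperLTL, decidability is obtained in \cite{MZ20} by bounding the size of the system. We know of no published decision procedure for our question.

We answer it for every language that contains all individual knowledge operators, and for every division of the agents into synchronous and asynchronous ones. The problem is decidable precisely when common knowledge is absent and the groups with distributed knowledge are synchronous and pairwise nested or disjoint (Theorem~\ref{thm:dichotomy}). Thus individual knowledge is always decidable, whereas distributed knowledge of two agents is decidable if both have a clock and undecidable otherwise. This contrasts with the equivalence of synchrony and asynchrony in \cite{GS09}. In the decidable cases the problem is TOWER-complete for several agents and 3EXPTIME-complete for one (Theorem~\ref{thm:complexity}). The latter holds already in linear time, where satisfiability in arbitrary sets of runs takes only doubly exponential time \cite[Table~1]{HMV04}. If, moreover, all agents are synchronous, a formula with a finitely branching model has a finite one (Corollary~\ref{cor:fmp}). Finally, we give an optimal tableau procedure for the finite-state version of the linear-time multiagent case of the challenge in \cite{GS09} (Theorem~\ref{thm:blind}).

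The main difficulty is that the runs witnessing an agent's ignorance must be folded into finitely many states. Folding creates limit runs, and these must satisfy everything the agents know. Lemma~\ref{lem:cover} selects witnesses whose limits are harmless. It adapts an idea from the limitedness problem for cost automata \cite{CL08,Boj15}, where one plays sets of transitions and keeps only optimal runs. Here optimality is measured by the signatures of parity games \cite{EJ91}, which we maximize towards the past and minimize towards the future.

\section{The logics}

\subsection{Syntax}

Let $\Sigma$ be a finite non-empty set of agents, each declared either \emph{synchronous} or \emph{asynchronous}. A \emph{coalition} is a non-empty subset of $\Sigma$, and a \emph{group} is a coalition with at least two members. A coalition is synchronous if all its members are. A \emph{signature} consists of such a $\Sigma$, a family $\DD$ of coalitions containing all singletons, and a family $\CC$ of groups. Its formulae are
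\[
\varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \nxt\varphi \mid \varphi\until\varphi \mid \forall\varphi \mid \Dk_A\varphi \mid \Ck_B\varphi \qquad (A\in\DD,\ B\in\CC).
\]
We write $\K_a$ for $\Dk_{\{a\}}$ and $\poss_a$ for $\neg\K_a\neg$, and define $\Diamond$ and $\Box$ from $\until$ as usual. A formula is \emph{linear} if the path quantifier $\forall$ does not occur in it. The signature is fixed in all complexity statements.

\begin{definition}
A signature is \emph{tree-like} if
\begin{description}
\item[(S1)] $\CC=\emptyset$;
\item[(S2)] any two members of $\DD$ are disjoint or comparable by inclusion;
\item[(S3)] every group in $\DD$ is synchronous.
\end{description}
\end{definition}

These conditions concern the language only. They do not order the agents by what they observe.

\subsection{Semantics}

\begin{definition}
A \emph{system} is a tuple $(S,I,T,(O_a)_{a\in\Sigma},L)$, where $S$ is a set of states, $I\subseteq S$ is non-empty, $T$ is a serial relation on $S$, each $O_a$ is an observation function on $S$, and $L$ assigns sets of atoms to states. It is \emph{finite} if $S$ is finite, and \emph{finitely branching} if $I$ is finite and each state has finitely many successors.
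\end{definition}

A \emph{run} is any infinite $T$-path from $I$. The \emph{history} of a point $(r,n)$ is the word $r(0)\ldots r(n)$. The \emph{view} of a synchronous agent $a$ at this point is $O_a(r(0))\ldots O_a(r(n))$. The view of an asynchronous agent is the same word with consecutive repetitions merged. Two points are related by $\sim_a$ if $a$ has the same view at both. These are the two standard forms of perfect recall.

The operator $\Dk_A$ quantifies universally over ${\sim_A}=\bigcap_{a\in A}{\sim_a}$, the operator $\Ck_B$ over the transitive closure of $\bigcup_{a\in B}{\sim_a}$, and $\forall$ over the points with the same history. Atoms are evaluated by $L$, and temporal operators along the current run. A formula is \emph{finitely satisfiable} if it holds at some point of a finite system, and \emph{finitely valid} if its negation is not finitely satisfiable.

\begin{example}\label{ex:sync}
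For one synchronous agent, consider $\K(\Diamond q\wedge\Box(q\to\nxt q))\wedge\Box\neg\K q$. In the sense of \cite{HV89} it holds in the set of runs $(\neg q)^jq^\omega$, $j\ge0$, with constant observations. Suppose it held at $(r,n)$ in a finitely branching system. For every $m\geq n$, some run indistinguishable from $r$ at time $n$ would falsify $q$ throughout $[n,m]$. By K\"onig's lemma one such run would falsify $q$ from $n$ on, contradicting $\K\Diamond q$.
\end{example}

\begin{example}\label{ex:async}
For one asynchronous agent, consider
\[
\K\big((\Box\Diamond p\wedge\Box\Diamond\neg p\to\Diamond q)\wedge\Box(q\to\nxt q)\big)\wedge\Box(\neg\K q\wedge\Diamond\K p\wedge\Diamond\K\neg p).
\]
It has a finitely branching model in which only $p$ is observed: take an infinite path where $p,q$ are false, and from its $j$th state start a path on which $p$ alternates and $q$ holds after $j$ steps. It has no finite model. Such a model would contain $q$-free paths, starting at points indistinguishable from the given one, on which $p$ changes arbitrarily often. Repeating a loop of such a path violates the first conjunct.
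\end{example}

\section{Hintikka structures}

Until the end of Section~\ref{sec:sound} the signature is tree-like. Fix an input formula $\theta$. Since $\Dk_A\psi$ is equivalent to $\Dk_A\forall\psi$, we assume that every $\Dk_A$ in $\theta$ is immediately followed by $\forall$. The \emph{depth} of a formula is the nesting depth of its epistemic operators; let $d$ be the depth of $\theta$.

The \emph{basic} formulae are the subformulae of $\forall\neg\theta$ that are atoms or begin with $\forall$ or some $\Dk_A$. Their truth at a point depends only on its history. A \emph{type} is a set of basic formulae. Every subformula is an LTL formula over basic formulae, so it can be evaluated on an infinite sequence of types.

The \emph{sorts} are the members of $\DD$ and an extra sort $*$ for histories. The parent $A^+$ of $A\in\DD$ is its least proper superset in $\DD$, or $*$ if there is none. By (S2) this makes the sorts a tree with root $*$, in which all proper supersets of $A$ in $\DD$ are ancestors of $A$. Let $h$ be its height. By (S3), a member of $\DD$ that is not synchronous is a singleton with parent $*$.

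A \emph{forest} $X$ is a non-empty set of non-empty words, closed under non-empty prefixes, in which each node $x$ has a \emph{content} $\lambda(x)$, a non-empty set of types. The roots are the one-letter words, and the children of $x$ are its one-letter extensions in $X$. A \emph{branch} is an infinite sequence of nodes, each a child of the preceding one.

\begin{definition}
Let $A\in\DD$. An \emph{$A$-morphism} $f\colon X\to Y$ maps roots to roots, satisfies $\lambda(x)\subseteq\lambda(f(x))$, and maps each child of $x$ to a child of $f(x)$; if $A$ is not synchronous, it may also map a child of $x$ to $f(x)$ itself. It is a \emph{covering} if $\lambda(y)=\bigcup_{f(x)=y}\lambda(x)$ for all $y\in Y$.
\end{definition}

A forest is \emph{regular} if its alphabet is finite and a finite automaton reading a word determines whether it is a node and what its content is. Regular functions on forests are defined likewise. Let $\out(y)$ consist of the last letter of $y$ and the parity of its length. A morphism $f$ is regular if $x\mapsto\out(f(x))$ is. It is then computed by a sequential transducer, so regular morphisms compose.

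\begin{definition}
A forest is \emph{$*$-correct} if it has no leaves, each $\lambda(x)$ is a singleton $\{t(x)\}$, and a basic $\forall\psi$ is in $t(x)$ iff the types along every branch from $x$ satisfy $\psi$. For $A\in\DD$, a set $\Lambda$ of types is \emph{$A$-correct} if, for all $t\in\Lambda$ and all basic $\Dk_A\chi$, we have $\Dk_A\chi\in t$ iff $\chi\in\bigcap\Lambda$. A forest is $A$-correct if all its contents are.
\end{definition}

Given a system, let $F_*$ be the forest of its histories. For $A\in\DD$, let $F_A$ be the forest of the views of $A$, where the view of a group is its word of tuples of observations. The content of a node is the set of true types of the histories giving rise to it.

\begin{lemma}\label{lem:views}
Each $F_A$ is $A$-correct, and for $A\neq*$ the natural map $F_{A^+}\to F_A$ is a covering $A$-morphism. If the system is finite, $F_*$ is regular.
\end{lemma}

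\begin{proof}
The first claims restate the semantics. For the last, we show by induction that the histories satisfying a basic formula form a regular language (cf.\ \cite{MS99}). This is clear for atoms. For $\forall\psi$, take a deterministic automaton that recognizes histories and evaluates all smaller basic formulae. Its state determines their values on all continuations, and hence the truth of $\forall\psi$. For $\Dk_A\chi$, note that the map from histories to views is a finite transduction, so images and preimages under it preserve regularity.
\end{proof}

A Hintikka structure unravels this diagram of forests to a bounded depth.

\begin{definition}\label{def:hintikka}
Let $A$ be a sort, let $B$ be a child of $A$ or a dummy symbol $\circ$, and let $k\ge0$. A \emph{Hintikka structure of kind $(A,B,k)$} on an $A$-correct forest $X$ consists of:
\begin{description}
\item[(H1)] if $A\ne*$, a covering $A$-morphism $X'\to X$ and a Hintikka structure of kind $(A^+,A,k)$ on $X'$;
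\item[(H2)] if $k>0$, for each child $C\ne B$ of $A$, a $C$-morphism $X\to Y_C$ and a Hintikka structure of kind $(C,\circ,k-1)$ on $Y_C$.
\end{description}
It is \emph{regular} if all its forests and morphisms are. It is a Hintikka structure \emph{for $\theta$} if its kind is $(*,\circ,dh)$ and $\forall\neg\theta\notin t(x)$ for some $x\in X$.
\end{definition}

The recursion terminates, since each step either lowers $k$ or keeps $k$ and moves towards $*$.

We return from Hintikka structures to systems in two steps. A \emph{pseudo-system} is like a system, but has an observation function $O_A$ for each $A\in\DD$, such that $O_A(s)$ determines $O_B(s)$ whenever $B\subseteq A$. In it, $\sim_A$ is equality of the views formed from $O_A$.

\begin{lemma}\label{lem:pseudo}
If there is a regular Hintikka structure for $\theta$, then $\theta$ is satisfiable in a finite pseudo-system.
\end{lemma}

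\begin{proof}
The structure comprises finitely many forests. Give a forest occurring with kind $(A,B,k)$, and its nodes, sort $A$ and \emph{rank} $k$. A forest of positive rank has exactly one outgoing morphism for each child of its sort. Where a forest of rank $0$ lacks one, supply an isomorphism onto a new copy of rank $-1$, and continue in this way down the tree of sorts. Make all alphabets disjoint. Every morphism now preserves the rank or lowers it by one.

Let $X$ be the union of the forests of sort $*$. For $x\in X$ and $A\in\DD$, let $f_A(x)$ be the node of sort $A$ reached from $x$ along the morphisms. Let $O_A(x)$ be the tuple of all $\out(f_B(x))$ with $B\subseteq A$ in $\DD$. Take a deterministic finite automaton which determines membership in $X$, the last letter, the type and all the $O_A$. Its states reached by nodes of $X$ form a finite pseudo-system, with atoms read off the types, whose histories correspond bijectively to $X$. Since $f_A(x)$ determines $f_B(x)$ for $B\subseteq A$, we have $x\sim_Ax'$ iff $f_A(x)=f_A(x')$. In the asynchronous case this uses the parity in $\out$, which makes the observation change exactly when $f_A$ does.

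Suppose that $y=f_A(x)$ has non-negative rank. Morphisms enlarge contents, and (H1) provides a chain of coverings from sort $*$ onto the forest of $y$. So the types of the histories $x'\sim_Ax$ make up exactly $\lambda(y)$. Moreover, $\mathrm{rank}(x')\ge\mathrm{rank}(y)\ge\mathrm{rank}(x)-h$ for all these $x'$.

We show by induction on formulae that a basic formula of depth $j$ holds at a history $x$ of rank at least $jh$ iff it belongs to $t(x)$. Atoms are immediate. For $\forall\psi$, all extensions of $x$ have the same rank, so the induction hypothesis and $*$-correctness apply. For $\Dk_A\chi$, the node $y=f_A(x)$ and all $x'\sim_Ax$ have rank at least $(j-1)h\ge0$. Hence $\Dk_A\chi$ holds at $x$ iff $\chi\in\bigcap\lambda(y)$, which by $A$-correctness means $\Dk_A\chi\in t(x)$. In particular, $\forall\neg\theta$ fails at some history.
\end{proof}

The usual way to turn the relations $\sim_A$ into intersections is an infinite unravelling \cite{FHV92,GS09}. We use additive secret sharing, which preserves finiteness.

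\begin{lemma}\label{lem:sharing}
A formula satisfiable in a finite pseudo-system is finitely satisfiable.
\end{lemma}

\begin{proof}
Let all $O_A$ take values in $\mathbb{Z}_N$. A new state is an old state $s$ together with \emph{shares} $z_{A,a}\in\mathbb{Z}_N$, for $a\in A\in\DD$, such that $\sum_{a\in A}z_{A,a}=O_A(s)$. Initial states, transitions and atoms depend on $s$ alone. Agent $a$ observes its own shares.

If two new states look alike to all members of $B\in\DD$, their old states agree on $O_B$. Conversely, let $O_B(s)=O_B(s')$ and let shares for $s$ be given. For $A\subseteq B$ they are also correct for $s'$. For $A\not\subseteq B$ they can be corrected by changing the share of a member of $A\setminus B$. This gives shares for $s'$ that look the same to all members of $B$.

Applying this at each moment shows that the projection of new points onto old points is a bounded morphism for $\sim_B$ when $B$ is synchronous. The same holds for an asynchronous agent $a$, who by (S3) observes just $O_{\{a\}}$, and for equality of histories. So the projection preserves truth, and it is onto.
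\end{proof}

\section{Tableaux}

\subsection{Overview of the procedure}

We build a finite graph describing the forests that carry a Hintikka structure. It is assembled by three constructions, one for $*$-correctness, one for (H1) and one for (H2). States that cannot occur in any forest are then eliminated.

\begin{definition}
A \emph{tableau} is a finite directed graph $(Q,\to)$ with a suffix-closed set of \emph{accepted} infinite paths, in which each state $q$ has a content $\lambda(q)$ and a list of \emph{requests}, each a set of successors of $q$. A \emph{labelling} of a forest $X$ is a map $\rho\colon X\to Q$ that preserves contents, sends edges to edges and branches to accepted paths, and is such that every request of $\rho(x)$ contains the label of a child of $x$.
\end{definition}

In a \emph{parity tableau} the states have priorities, and a path is accepted iff the greatest priority occurring infinitely often on it is even.

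Suppose that the rejected paths of a tableau are recognized, among all its paths, by a B\"uchi automaton with $m$ states. The accepted ones are then recognized by a deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities \cite{Pit07}. Form the product, keeping the pairs $(q,s)$ such that the automaton reaches $s$ on some finite path ending in $q$. This parity tableau labels the same forests as the original one. Indeed, labellings lift by running the automaton from the roots, and they project back by suffix closure. Both operations preserve regularity. We apply this conversion tacitly after each construction below.

\subsection{State elimination}

Consider the following game on a parity tableau. Challenger picks a request of the current state, and Builder picks a member of it as the next state. A player who cannot move loses, and Builder wins the accepted infinite plays. A state is \emph{viable} if Builder wins from it. The viable states of a tableau of size $n$ with $m$ priorities can be found in time $n^{O(m)}$.

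\begin{lemma}\label{lem:viable}
For a parity tableau:
\begin{enumerate}
\item[(a)] every state used in a labelling is viable;
\item[(b)] every viable state labels the root in a regular labelling of some regular tree;
\item[(c)] a regular forest that has a labelling has a regular one.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), Builder follows the labelled forest. For (b), take a positional winning strategy \cite{EJ91} and the tree of finite sequences of states consistent with it. For (c), labellings are the accepting runs of a parity tree automaton. Again by positional determinacy, an accepted regular tree has a regular accepting run; see \cite{Tho97}.
\end{proof}

\subsection{The base tableau}

Take a B\"uchi automaton $\mathcal{N}$ over types, with $2^{O(|\theta|)}$ states, which for each basic $\forall\psi$ has a state $u_\psi$ from which it accepts exactly the sequences violating $\psi$ \cite{VW94}.

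A state of $\Base$ is a triple $(t,U,E)$ with content $\{t\}$. Here $U$ is a set of states of $\mathcal{N}$ containing $u_\psi$ whenever $\forall\psi\notin t$, and $E$ is a set of pairs of states of $\mathcal{N}$. There is an edge to $(t',U',E')$ if $E'\subseteq U\times U'$ consists of transitions on the letter $t$. One request is the set of all successors. In addition, each $u\in U$ requests the successors whose $E'$ contains a pair beginning with $u$. A path is accepted if every infinite chain through its consecutive sets $E$ is B\"uchi accepting, and if, whenever $\forall\psi$ is in one of its types, the types from there on satisfy $\psi$. The rejected paths are recognized with $2^{O(|\theta|)}$ states.

\begin{lemma}\label{lem:base}
A forest has a $\Base$-labelling iff it is $*$-correct.
\end{lemma}

\begin{proof}
A labelled forest has no leaves, and by acceptance $\forall\psi\in t(x)$ implies $\psi$ on all branches from $x$. If $\forall\psi\notin t(x)$, following requests from $u_\psi$ gives a branch with an accepting run of $\mathcal{N}$, and this branch violates $\psi$.

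Conversely, let $U(x)$ be the set of states from which $\mathcal{N}$ accepts some branch from $x$. Join the pairs $(x,u)$ with $u\in U(x)$ according to the edges of the forest and the transitions of $\mathcal{N}$. From each pair, a non-empty path leads to a pair with an accepting state. Select the first edge of a shortest such path, and let $E(x)$ record the selected edges arriving at $x$. Along selected edges the distance falls until an accepting state is met. So $x\mapsto(t(x),U(x),E(x))$ is a labelling.
\end{proof}

\subsection{The covering construction}

Let $\T$ be a parity tableau with state set $Q$, and let $A\in\DD$. A state of $\Cov_A(\T)$ is a small graph standing for a whole fibre of a covering. Fix a set $V$ of $|Q|(2|Q|+1)$ vertex names. A state is a tuple $(H,\ell,J,E)$, where $H$ is a directed graph on a non-empty subset of $V$, $\ell\colon H\to Q$, $J\subseteq H$, and $E\subseteq V\times H$. A vertex is \emph{live} if it is reachable in $H$ from $J$, possibly in zero steps. We require:
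\begin{description}
\item[(C1)] $\ell$ sends edges to edges and infinite paths to accepted paths, and $H$ has no edges if $A$ is synchronous;
\item[(C2)] every value of $\ell$ is taken at a live vertex;
\item[(C3)] the content of the state, defined as $\bigcup_{v\in H}\lambda(\ell(v))$, is $A$-correct.
\end{description}
There is an edge to $(H',\ell',J',E')$ if $E'\subseteq H\times H'$, we have $\ell(v)\to\ell'(v')$ for all $(v,v')\in E'$, and each vertex in $J'$ has a live $E'$-predecessor.

Let $v\in H$, and let $Z$ be a request of $\ell(v)$ containing the label of no $H$-successor of $v$. Then the state requests the successors in which $(v,v')\in E'$ and $\ell'(v')\in Z$ for some $v'$.

Along a path of states, the sets $E$ join disjoint copies of the graphs $H$ into one graph. The path is accepted if all infinite paths of this graph are sent to accepted paths of $\T$. A B\"uchi automaton with polynomially many states in $|Q|$ recognizes rejection: it guesses an offending path and its dominating odd priority, and stores the current vertex name.

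\begin{lemma}\label{lem:cover}
\begin{enumerate}
\item[(a)] Let $f\colon X\to Y$ be a covering $A$-morphism, where $Y$ is $A$-correct and $X$ has a $\T$-labelling. If the fibres of $f$ are finite or $X$ is regular, then $Y$ has a $\Cov_A(\T)$-labelling.
\item[(b)] If a regular forest $Y$ has a regular $\Cov_A(\T)$-labelling, then $Y$ is $A$-correct, and there is a regular covering $A$-morphism onto $Y$ from a regular forest with a regular $\T$-labelling.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\rho$ be a labelling of $X$, chosen regular if $X$ is (Lemma~\ref{lem:viable}(c)). Write $x\Rightarrow_px'$ if $x'$ is a proper descendant of $x$ and $p$ is the greatest priority on the path between them, excluding $x$ and including $x'$. For odd $p$ there is no infinite $\Rightarrow_p$-sequence, so we can define ordinals
\[
\mu_p(x)=\sup\{\mu_p(x')+1 : x\Rightarrow_px'\}.
\]
Let $\mu(x)$ list them by decreasing $p$, and order such tuples lexicographically. Write $\mu\rhd_p\mu'$ if, after the components with index below $p$ are deleted, $\mu\ge\mu'$, with strict inequality when $p$ is odd. If $x\Rightarrow_px'\Rightarrow_{p'}x''$ and $p'\ge p$, then $x\Rightarrow_{p'}x''$. Consequently,
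\begin{equation}\label{eq:progress}
x\Rightarrow_px'\quad\text{implies}\quad\mu(x)\rhd_p\mu(x').
\end{equation}

On each fibre $\mu$ takes finitely many values. In the regular case this is because $\mu(x)$ depends only on the labelled subtree at $x$. So for every label $q$ occurring in the fibre of $y$ we can choose, among the nodes of that fibre labelled $q$, a node $x^+(y,q)$ with greatest $\mu$ and a node $x^-(y,q)$ with least $\mu$.

We define the state $(H_y,\ell_y,J_y,E_y)$. For each such $q$, the graph $H_y$ contains a \emph{forward vertex} $q^-$, labelled $q$, and a \emph{chain} ending in a vertex $q^+$, also labelled $q$. To obtain the chain, let $\hat x$ be the shortest prefix of $x^+(y,q)$ in the same fibre, and take the sequence of labels from $\hat x$ to $x^+(y,q)$. Cut out its loops before and after one occurrence of its greatest priority. At most $2|Q|$ terms remain, with the same endpoints and the same greatest priority. The chain is a path of new vertices carrying these labels, and its first vertex is put into $J_y$. There are two further kinds of edges.
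\begin{itemize}
\item If $y$ is not a root, then $\hat x$ has a parent $z$, and $f(z)$ is the parent of $y$. Draw an edge from $\rho(z)^+$ in $H_{f(z)}$ to the first vertex of the chain.
\item For every vertex $v$ of $H_y$, say with label $q$, and every child $x'$ of $x^-(y,q)$, draw an edge from $v$ to $\rho(x')^-$ in $H_{f(x')}$.
\end{itemize}
Edges inside $H_y$ belong to $H_y$, and those arriving from the parent of $y$ form $E_y$. If $A$ is synchronous, chains are single vertices and $H_y$ has no edges. All $q^+$ are live, which gives (C2) and the condition on predecessors. (C3) holds because $f$ is a covering. Edges of the second kind meet all requests.

It remains to show that every infinite path in the union of these graphs is sent to an accepted path. No edge leads from a forward vertex to a chain. So from some point on, the path either uses only forward vertices or traverses only whole chains. In the first case, a step from $q^-$ in $H_y$ to $q'^-$ in $H_{y'}$ comes from a child $x'$ of $x^-(y,q)$. If $p$ is the priority of $q'$, then by (\ref{eq:progress})
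\[
\mu(x^-(y,q))\rhd_p\mu(x')\ge\mu(x^-(y',q')).
\]
In the second case, consider the passage from $q^+$ in $H_y$ through a chain with greatest priority $p$ to $q'^+$ in $H_{y'}$. The node $z$ used to attach that chain satisfies
\[
\mu(x^+(y,q))\ge\mu(z)\rhd_p\mu(x^+(y',q')).
\]
Either way we get tuples $\nu_0\rhd_{p_1}\nu_1\rhd_{p_2}\cdots$, where $p=\limsup p_i$ is the greatest priority occurring infinitely often on the path. If $p$ were odd, the truncations of the $\nu_i$ to indices at least $p$ would eventually never increase, and would decrease infinitely often. This is impossible.

(b) Correctness is (C3). Join the graphs $H_y$ by the sets $E_y$, writing $(y,v)$ for the vertex $v$ of $H_y$. Let $X$ consist of the finite paths that start at some $(y,v)$ with $y$ a root and $v\in J_y$. A path ending in $(y,v)$ is mapped to $y$ and receives the label $\ell_y(v)$ and its content. Spelling each $(y,v)$ as the letter $(\out(y),v)$ makes the forest, the map and the labels regular.

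The labels form a $\T$-labelling, by (C1) and by the requests and acceptance condition of $\Cov_A(\T)$. By induction on the length of $y$, every live vertex of $H_y$ ends a path in $X$. So by (C2) the map is a covering.
\end{proof}

\subsection{The product construction}

Let $\T$ be a parity tableau, and let $\T_C$ be parity tableaux indexed by some members $C$ of $\DD$. A state of $\T\otimes(\T_C)_C$ consists of a state $q$ of $\T$ and, for each $C$, a bit $\beta_C$ and a \emph{viable} state $u_C$ of $\T_C$ with $\lambda(q)\subseteq\lambda(u_C)$. Contents and requests are inherited from $q$.

Along an edge, $q$ follows an edge of $\T$. For each $C$, either $C$ \emph{moves}, meaning that $u_C$ follows an edge and $\beta_C$ flips, or $C$ is not synchronous and $(u_C,\beta_C)$ is unchanged. A path is accepted if its $q$-component satisfies the parity condition, and so does the $u_C$-component of each $C$ that moves infinitely often. Rejection is recognized with a number of states linear in the total number of priorities.

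\begin{lemma}\label{lem:product}
\begin{enumerate}
\item[(a)] If $X$ has a $\T$-labelling and, for each $C$, a $C$-morphism $f_C$ into a forest $Y_C$ with a $\T_C$-labelling, then $X$ has a labelling by the product.
\item[(b)] If a regular forest $X$ has a regular labelling by the product, then such labellings, forests and morphisms exist, and all can be chosen regular.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At $x$, let $u_C$ be the label of $f_C(x)$ and $\beta_C$ the parity of its length.

(b) The first components form a $\T$-labelling. Take a deterministic finite automaton computing $X$ and its labelling. Let $f_C(x)$ list its states after the first letter of $x$ and after each letter at which $C$ moves. The image of $f_C$ is regular. Label each of its nodes by the $u_C$ that its last letter determines.

Let $s_0s_1\ldots$ spell a branch of the image. For each $i$, some word leads the automaton from $s_i$ to $s_{i+1}$, staying within $X$, with $C$ moving only at the last letter. Concatenating these words gives a branch of $X$. Hence the labels of the given branch form an accepted path.

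Every request of a viable state has a viable member. Below each node of the image, and for each request of its label, attach the tree that Lemma~\ref{lem:viable}(b) provides for such a member, using new letters that depend only on the request. With contents read off the labels, the result is $Y_C$.
\end{proof}

\subsection{The tableau for a formula}

Following Definition~\ref{def:hintikka}, put
\[
\T(A,B,k)=\T'\otimes\big(\T(C,\circ,k-1)\big)_C,\qquad
\T'=\begin{cases}\Base&\text{if }A=*,\\ \Cov_A(\T(A^+,A,k))&\text{otherwise.}\end{cases}
\]
Here $C$ ranges over the children of $A$ other than $B$ if $k>0$, and over nothing if $k=0$.

\begin{definition}
The tableau $\T^\theta=\T(*,\circ,dh)$ is \emph{open} if it has a viable state whose type omits $\forall\neg\theta$.
\end{definition}

\section{Soundness, completeness, and complexity}\label{sec:sound}

\begin{theorem}[Soundness]\label{thm:sound}
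Let the signature be tree-like. Suppose that $\theta$ is finitely satisfiable, or that all agents are synchronous and $\theta$ is satisfiable in a finitely branching system. Then $\T^\theta$ is open.
\end{theorem}

\begin{proof}
Consider the forests of Lemma~\ref{lem:views}. If $A$ is synchronous, the fibres of $F_{A^+}\to F_A$ are finite, because there are finitely many histories of each length. Otherwise the system is finite, and $F_{A^+}=F_*$ is regular. Thus Lemmas~\ref{lem:base}, \ref{lem:cover}(a) and \ref{lem:product}(a) show, by induction along the definition, that each $\T(A,B,k)$ labels $F_A$. The type of some history omits $\forall\neg\theta$, and its label is viable by Lemma~\ref{lem:viable}(a).
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Let the signature be tree-like. If $\T^\theta$ is open, a finite system satisfying $\theta$ can be computed.
\end{theorem}

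\begin{proof}
By Lemmas~\ref{lem:base}, \ref{lem:cover}(b) and \ref{lem:product}(b) and the same induction, a regular forest with a regular $\T(A,B,k)$-labelling carries a regular Hintikka structure of kind $(A,B,k)$. Lemma~\ref{lem:viable}(b) therefore yields one for $\theta$. Now apply Lemmas~\ref{lem:pseudo} and \ref{lem:sharing}. All these steps are effective.
\end{proof}

\begin{corollary}\label{cor:fmp}
In a tree-like signature with only synchronous agents, every formula satisfiable in a finitely branching system is finitely satisfiable.
\end{corollary}

Example~\ref{ex:async} shows that synchrony is needed here.

\begin{lemma}\label{lem:upper}
For tree-like signatures, finite satisfiability is decidable in time bounded by a tower of exponentials of height $O(d+1)$ in $|\theta|$. For one agent it is in 3EXPTIME.
\end{lemma}

\begin{proof}
Say that a parity tableau has \emph{order} $m$ if it has at most $m$ priorities and size at most $2^m$. Its viable states can be found in time $2^{O(m^2)}$. The tableau $\Base$ has order $2^{O(|\theta|)}$. A product of boundedly many tableaux of order $m$ has order $m^{O(1)}$, and $\Cov_A$ raises order $m$ to $2^{O(m)}$. Each construction takes time exponential in a polynomial of the resulting order. The recursion has depth $O(d+1)$. For one agent it applies $\Cov_A$ at most once, so the final order is doubly exponential.
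\end{proof}

We turn to lower bounds, all of which use linear formulae only. For a set $P$ of formulae and a special atom $\f{tick}$, put
\[
\f{known}_a(P)=\Box\bigwedge_{\varphi\in P}(\K_a\varphi\vee\K_a\neg\varphi),\qquad
\f{clock}_a=\Box(\f{tick}\leftrightarrow\nxt\neg\f{tick})\wedge\f{known}_a(\{\f{tick}\}).
\]

\begin{lemma}\label{lem:clock}
If $\K_a\f{clock}_a$ holds at $(r,n)$ and $(r,n+t)\sim_a(r',m)$, then $m\ge t$ and $(r,n+i)\sim_a(r',m-t+i)$ for $0\le i\le t$.
\end{lemma}

\begin{proof}
The view at $(r,n)$ is a prefix of the view at $(r',m)$, so it is the view at some $(r',n')$ with $n'\le m$. Both $(r,n)$ and $(r',n')$ satisfy $\f{clock}_a$, so from these points on the view grows by one letter at every step. Hence $m-n'=t$, and the intermediate views agree.
\end{proof}

In the systems built below, states include the parity of time as $\f{tick}$. Unless stated otherwise all agents observe it, so it does not matter which of them are synchronous.

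A \emph{cyclic machine} works on a circular tape of $W$ initially blank cells and advances its head by one cell at every step. A transition $c$ has a source and a target state, reads $\rd(c)$ and writes $\wrt(c)$. A sequence $c_0c_1\ldots$ of transitions with matching states, beginning in the initial state, is a computation iff
\begin{equation}\label{eq:tape}
\rd(c_j)=\wrt(c_{j-W})\ \text{ for } j\ge W,\qquad \rd(c_j)\text{ is blank for }j<W.
\end{equation}
By marking cells and circling the tape, such a machine simulates a Turing machine that uses fewer than $W$ cells, with the input stored in the finite control. The same holds for alternating machines.

\begin{lemma}\label{lem:3exp}
Finite satisfiability of linear formulae with one agent, synchronous or not, is 3EXPTIME-hard.
\end{lemma}

\begin{proof}
By \cite{CKS81}, it is 3EXPTIME-hard to decide whether an alternating cyclic machine accepts on $W=2^{2^n}$ cells, where $n$ is unary and all computations halt. We assume that the first transition is a fixed $c_0$, and that non-halting states have transitions for all symbols.

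Let $\f{next}(c)$ be the following family of sets of transitions leaving the target state of $c$. If that state is existential, take all singletons. If it is universal, take for each symbol the set of all transitions reading it. If it is accepting or rejecting, let $\f{next}(c)$ be $\{\emptyset\}$ or $\emptyset$, respectively.

\emph{The formula.} The set $P$ of \emph{public} atoms encodes a flag $\f{idle}$, a transition $c$ and an $n$-bit index $i$. Other atoms encode bits $v,z$ and a tape symbol $\f{reg}$. Let $\f{last}$ mean $i=2^n-1$, and let $\f{hit}=\f{last}\wedge z\wedge\neg v$. Our formula is
\[
\K(\f{clock}\wedge\f{known}(P)\wedge\alpha\wedge\Box\beta\wedge\Box\gamma\wedge\chi).
\]
Here $\alpha$ says that $\f{idle}$ is false, $c=c_0$, $i=0$, $z$ is true and $\f{reg}$ is blank. The formula $\beta$ describes one step. If the next moment is idle, then $c,i,v,z,\f{reg}$ are kept. Otherwise $i$ increases modulo $2^n$, and:
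\begin{itemize}
\item if $\f{last}$ fails, $c$ and $\f{reg}$ are kept and $z$ becomes $z\wedge\neg v$;
\item if $\f{last}$ holds, $z$ becomes true, and $\f{reg}$ becomes $\wrt(c)$ if $\f{hit}$ holds and is kept if not.
\end{itemize}
The formula $\gamma$ is the conjunction of $\poss\nxt\f{idle}$, of $\neg\f{last}\to\poss\nxt\neg\f{idle}$, and of the following, for all transitions $e$:
\[
\f{last}\wedge c{=}e\ \to\ \poss(\f{hit}\wedge\f{reg}{=}\rd(e))\wedge\bigvee_{Z\in\f{next}(e)}\ \bigwedge_{e'\in Z}\poss\nxt(\neg\f{idle}\wedge c{=}e').
\]

The non-idle moments thus form blocks of length $2^n$. Block $j$ carries a transition $c_j$ and a number $N_j<W$, whose bits, least significant first, are the values of $v$. The bit $z$ says that all earlier bits of the block are zero. So $\f{hit}$ holds at the end of block $j$ iff $N_j=0$. Also, $N_{j+1}\equiv N_j+1\pmod W$ iff, for all indices $i$,
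\begin{equation}\label{eq:inc}
v_{j,i}=v_{j+1,i}\oplus z_{j+1,i}.
\end{equation}
Let $\f{same}$ be the conjunction of $b\leftrightarrow\Diamond\Box b$ over the bits $b$ of the index, and put
\[
\chi=\Box\Big(\neg\f{idle}\wedge\f{same}\wedge\nxt\big((\f{idle}\vee\neg\f{same})\until(\neg\f{idle}\wedge\nxt\Box\f{idle})\big)\to\big(v\leftrightarrow\Diamond\Box(v\oplus z)\big)\Big).
\]
If the last non-idle moment of a run has index $i$ in block $j+1$, then $\chi$ states the single instance (\ref{eq:inc}) for these $i$ and $j$. On all other runs it is vacuous. Finiteness will enforce the remaining instances.

\emph{From acceptance to a system.} Fix a finite accepting computation tree. A state consists of a node $c_0\ldots c_j$ of the tree, an index, the flags $\f{idle}$ and $\f{tick}$, and an offset $o<W$. The offset is chosen initially and never changes. The values of $v,z,\f{reg}$ are those arising from $N_j=(o+j)\bmod W$. Each state may idle, or advance to the next index, or, at the last index, advance to any child in the tree. The agent observes $P$ and $\f{tick}$, and so considers all offsets possible. The offset $-j\bmod W$ witnesses the demand for $\f{hit}$ in block $j$, and the other conjuncts are immediate.

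\emph{From a system to acceptance.} Let the formula hold at a point of a system with $s$ states. A \emph{trace} is a finite segment of a run that begins at a point indistinguishable from this one. By Lemma~\ref{lem:clock}, each $\poss$-formula true at the end of a trace is witnessed at the end of a trace with the same sequence of public values. Call a trace \emph{slow} if each of its non-idle moments is directly followed, within the trace, by more than $s$ idle ones.

Consider a non-idle moment of a slow trace. The idle stretch after it repeats a state. Repeating that loop forever produces a run of the system on which the given moment is the last non-idle one. This run satisfies $\chi$. Therefore \emph{all} instances of (\ref{eq:inc}) hold in a slow trace.

Now let a slow trace consist of complete blocks $0,\ldots,j$. The witness for $\poss(\f{hit}\wedge\f{reg}{=}\rd(c_j))$ is slow too, and has $N_j=0$. Its hits therefore occur exactly in the blocks congruent to $j$ modulo $W$. This gives (\ref{eq:tape}) for $j$.

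By $\gamma$, some slow trace carries just $c_0$. Again by $\gamma$, if a slow trace carries a computation $c_0\ldots c_j$, then there is $Z\in\f{next}(c_j)$ such that every $c_0\ldots c_je'$ with $e'\in Z$ is carried by a slow trace. These extensions are computations, by the preceding paragraph. As all computations halt, backward induction shows that all these computations lead to accepting configurations. So the machine accepts.
\end{proof}

The next proof is a finite-state form of the yardstick method of \cite{HV89}. For the class TOWER, whose reductions are elementary, see \cite{Sch16}.

\begin{lemma}\label{lem:tower}
Finite satisfiability of linear formulae with the individual knowledge operators of any two agents is TOWER-hard.
\end{lemma}

\begin{proof}
Fix a deterministic cyclic \emph{counting} machine that accepts on any $W\ge2$ cells after $g(W)\ge2^W$ steps. Put $W_0=2$ and $W_l=g(W_{l-1})$. It is TOWER-hard to decide, given a deterministic cyclic machine $M_k$ and $k\ge1$, whether $M_k$ accepts on $W_{k-1}$ cells. Let $M_l$ be the counting machine for $0<l<k$, and let $M_0$ accept after two steps whatever it reads.

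\emph{Layer} $l$ has a set $P_l$ of atoms, consisting of $\f{start}_l$, $\f{done}_l$ and the transitions of $M_l$. Let $\f{on}_l$ say that one of these transitions is present. An LTL formula $\alpha_l$ says that $\f{start}_l$ and $\f{done}_l$ each hold exactly once, at times $t<t'$; that precisely the moments in $[t,t')$ carry a transition, one each; and that these lead, with matching states, from the initial state to an accepting one. For a further atom $\f{ok}_l$, an LTL formula $\beta_l$ says that whenever $\f{ok}_l$ holds, one of the following does:
\begin{itemize}
\item $\f{done}_{l-1}$ holds, and layer $l$ reads the symbol that it wrote at the moment of $\f{start}_{l-1}$;
\item $\f{on}_{l-1}$ holds, $\f{start}_l$ held at the moment of $\f{start}_{l-1}$, and layer $l$ reads a blank.
\end{itemize}
Let $a_l$ alternate between the two agents. Put $\varphi_0=\alpha_0$ and
\[
\varphi_l=\alpha_l\wedge\f{known}_{a_l}(P_l)\wedge\Box(\f{on}_l\to\poss_{a_l}\f{ok}_l)\wedge\K_{a_l}\big(\f{clock}_{a_l}\wedge(\Diamond\f{ok}_l\to\varphi_{l-1}\wedge\beta_l)\big).
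\]
We claim that for $l\ge1$, the formula $\varphi_l$ forces layer $l$ to be the accepting computation of $M_l$ on $W_{l-1}$ cells. By Lemma~\ref{lem:clock}, the witness for $\f{ok}_l$ at any step agrees with the given run on $P_l$ up to that step, and satisfies $\varphi_{l-1}\wedge\beta_l$. Inductively its layer $l-1$ lasts exactly $W_{l-1}$ steps, so $\beta_l$ yields (\ref{eq:tape}). This proves the claim.

Conversely, suppose $M_k$ accepts. Build a finite tree of runs whose root carries its computation in layer $k$. A run of layer $l>0$ whose computation occupies $[t,t')$ has one child for each time in $[t,t')$. The child starts $M_{l-1}$ at that time, copies $P_l$, and has $\f{ok}_l$ wherever $\beta_l$ allows. Atoms of other layers are false. Agent $a_l$ confuses each run of layer $l$ with its children, and there are no other confusions. These finitely many ultimately periodic runs form a finite system satisfying $\varphi_k$.
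\end{proof}

Lemmas~\ref{lem:upper}, \ref{lem:3exp} and \ref{lem:tower} give the following.

\begin{theorem}\label{thm:complexity}
For a tree-like signature, finite satisfiability is 3EXPTIME-complete if there is one agent and TOWER-complete if there are several. The same holds for linear formulae.
\end{theorem}

\section{Undecidable signatures}

\begin{lemma}\label{lem:pcp}
If (S3) fails, Post's correspondence problem reduces to finite satisfiability of linear formulae.
\end{lemma}

\begin{proof}
Let $a\neq b$ be members of $A\in\DD$, with $b$ asynchronous. Let $g_1,g_2$ be non-erasing word morphisms; we ask whether $g_1(x)=g_2(x)$ for some non-empty $x$.

Each moment carries a \emph{letter} and a \emph{tag}, encoded by sets of atoms $P$ and $P'$. For $k=1,2$, an LTL formula $\f{parse}_k$ says that the run consists of finitely many blocks, at least one, followed by letter and tag $\#$ forever. The $j$th block has a constant tag $(i_j,\varepsilon_j)$, and its letters spell $g_k(i_j)$. Here $\varepsilon_1=2$, and $\varepsilon_j=j\bmod2$ for $j>1$. Take the conjunction of $\Box p$, $\f{known}_a(P)$, $\f{known}_b(P')$, $\Diamond(\#\wedge\neg\Dk_Ap)$ and
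\[
\K_a\big(\f{clock}_a\wedge((\Box p\wedge\f{parse}_1)\vee(\Box\neg p\wedge\f{parse}_2))\big).
\]

A solution gives a finite model with two runs, one for each parsing. In it $a$ observes the letter and $\f{tick}$, agent $b$ observes only the tag, and other agents observe nothing.

Conversely, let the formula hold at $(r,n)$, with index word $x=i_1i_2\ldots$. Let $(r,n+t)\sim_A(r',m)$, where $\#$ holds at the first point and $\neg p$ at the second. By Lemma~\ref{lem:clock}, $(r',m-t)$ satisfies $\f{parse}_2$, with some index word $x'$, and carries the same letters. So $g_1(x)=g_2(x')$.

Let $w$ and $w'$ be the tag sequences of $r$ on $[n,n+t]$ and of $r'$ on $[m-t,m]$, with repetitions merged. The final views of $b$ agree, and each view of $b$ along $r$ from time $n$ on determines the tag. Hence $w$ is also the merged tag sequence of $r'$ on some interval ending at $m$. So one of $w,w'$ is a suffix of the other. Both have the mark $2$ in the first place only, whence $w=w'$ and $x=x'$.
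\end{proof}

The \emph{periodic tiling problem} asks whether a finite set of Wang tiles can tile some torus. It is undecidable \cite{GK72}. As in \cite{HV89}, we obtain a grid by alternating two epistemic relations.

\begin{lemma}\label{lem:tiling}
If (S3) holds but (S1) or (S2) fails, the periodic tiling problem reduces to finite satisfiability of linear formulae.
\end{lemma}

\begin{proof}
If $B\in\CC$, choose $a\ne b$ in $B$ and let $[0],[1],[2]$ be $\Ck_B,\K_a,\K_b$. Otherwise choose $A,B\in\DD$ with $e\in A\cap B$, $a\in A\setminus B$ and $b\in B\setminus A$, and let $[0],[1],[2]$ be $\K_e,\Dk_A,\Dk_B$. In both cases the relation of $[0]$ contains those of $[1]$ and $[2]$.

An LTL formula $\f{col}$ says that each moment carries one tile, consecutive tiles match vertically, the atom $\f{even}$ is constant, and whenever the atom $\f{end}$ holds, the top colour equals the bottom colour of the first tile. Side 1 of a tile is its right side if $\f{even}$ holds and its left side otherwise; side 2 is the opposite one. Let $\kappa_i$ say that $\f{end}$ and the colour of side $i$ are always known in the sense of $[i]$. Take
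\[
\Diamond\f{end}\wedge[0]\big(\f{clock}_a\wedge\f{clock}_b\wedge\f{col}\wedge\kappa_1\wedge\kappa_2\wedge\Box(\neg[1]\f{even}\wedge\neg[2]\neg\f{even})\big).
\]

Given a tiled torus, we may assume that its width is even. Let each column, read cyclically upwards, be a run, with $\f{end}$ marking the top row. Besides $\f{tick}$, agent $a$ observes which pair $\{2j,2j+1\}$ contains the column, $b$ observes which pair $\{2j-1,2j\}$ does, and the others observe nothing. This finite system satisfies the formula.

Conversely, let the formula hold at a point, with $\f{end}$ true $t$ steps later. From there the last conjunct yields points $(r_j,m_j)$, $j\ge0$, linked alternately by the relations of $[1]$ and $[2]$, such that $\f{even}$ holds just for even $j$. All satisfy $\f{end}$. Each link extends $t$ steps into the past, by Lemma~\ref{lem:clock} in the first case and by (S3) in the second. Inductively, all $(r_j,m_j-t)$ therefore lie in the scope of $[0]$. So the tiles of $r_j$ on $[m_j-t,m_j]$ form the $j$th column of a correctly tiled infinite cylinder. Two columns coincide, and this gives a torus.
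\end{proof}

\begin{theorem}\label{thm:dichotomy}
Finite satisfiability is decidable iff the signature is tree-like. For every other signature, the finitely valid formulae are not recursively enumerable. Both statements also hold for linear formulae.
\end{theorem}

\begin{proof}
Decidability follows from Theorems~\ref{thm:sound} and \ref{thm:complete}. The problems reduced in Lemmas~\ref{lem:pcp} and \ref{lem:tiling} are recursively enumerable and undecidable, so their complements are not recursively enumerable.
\end{proof}

\section{Systems with no learning}

In a synchronous system, \emph{no learning} means that $(r,n)\sim_a(r',n)$ implies $(r,n+1)\sim_a(r',n+1)$. If there is also a unique initial state, all points with the same time are indistinguishable. Then every $\Dk_A$ and $\Ck_B$ is one and the same operator $\K$, which quantifies over all runs at the current time. As a new initial state can always be prefixed, we may equivalently consider synchronous systems with constant observations. In this section the signature is arbitrary, with all agents synchronous, and $\theta$ is linear.

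The \emph{closure} of $\theta$ consists of its subformulae and of $\nxt(\varphi\until\psi)$ for each subformula $\varphi\until\psi$. A \emph{Hintikka set} is a subset of the closure that respects the Boolean connectives and the equivalence of $\varphi\until\psi$ with $\psi\vee(\varphi\wedge\nxt(\varphi\until\psi))$. Let $N=2^{O(|\theta|)}$ be their number. Write $\sigma\to\sigma'$ if, for all $\nxt\varphi$ in the closure, $\nxt\varphi\in\sigma$ iff $\varphi\in\sigma'$. A \emph{level} is a non-empty set $P$ of Hintikka sets, each of which contains a formula $\K\varphi$ of the closure iff $\varphi\in\bigcap P$.

A \emph{node} of the tableau is a level $P$ with $N$ pairs $(\sigma^i,\tau^i)$ of members of $P$, where $\sigma^i$ and $\tau^i$ have the same atoms. There is an edge to a node with level $P'$ if all $\sigma^i$ and $\tau^i$ follow $\to$, each member of $P$ has a successor in $P'$, and each member of $P'$ has a predecessor in $P$. Along a path of nodes, a \emph{thread} is a $\to$-sequence taken from consecutive levels. It \emph{realizes} a formula $\varphi\until\psi$ in one of its members if $\psi$ occurs there or later. An infinite thread is \emph{fulfilling} if it realizes all such formulae.

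The tableau is \emph{open} if it has a path, with positions $0,\ldots,m'$, such that $\theta$ occurs in a member of $P_0$, the nodes at some $m<m'$ and at $m'$ are equal, and within $[m,m']$:
\begin{description}
\item[(L1)] each thread $\sigma^i$ realizes all until-formulae of $\sigma^i_m$;
\item[(L2)] each $\sigma\in P_m$ starts a thread to position $m'$ realizing all until-formulae of $\sigma$;
\item[(L3)] each member of $P_{m'}$ ends a thread that starts at some $\tau^i_m$.
\end{description}
Levels and (L2) come from the quasimodel method \cite{HWZ00,KLWZ04}, which handles arbitrary sets of runs. The pairs take care of limit runs: $\sigma^i$ describes a run that stays in a loop forever, and $\tau^i$ describes runs that eventually leave it.

\begin{lemma}\label{lem:blind}
This tableau is open iff $\theta$ is satisfiable in a finite synchronous system with constant observations.
\end{lemma}

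\begin{proof}
Suppose it is open. Put $p=m'-m$ and continue the path periodically. We build a finite system, whose states carry Hintikka sets, from the following parts.
\begin{itemize}
\item \emph{Tails.} For each $\sigma\in P_m$ take one thread as in (L2). Identify its last member with the start of the thread taken for that member.
\item \emph{Loops.} For each $i$ take the path $\sigma^i_0,\ldots,\sigma^i_{m'-1}$ from an initial state, with an edge back to position $m$.
\item \emph{Connections.} For each thread over $[0,m']$ take a path from an initial state. For each thread over $[m,m+2p]$ starting at $\tau^i_m$ take a path leaving the $i$th loop at position $m$. Each of these paths ends at the start of the tail for its last member.
\end{itemize}
Every run has the atoms of a fulfilling thread. If it stays in the $i$th loop, take $\sigma^i$ and use (L1). Otherwise it ends in the tails, and any part spent on the $i$th loop can be described by $\tau^i$. In both cases we use that unrealized until-formulae pass to successors.

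Moreover, each member of each $P_n$ lies on a fulfilling thread with the atoms of some run. For $n\le m'$, use a connection of the first kind. For larger $n$, extend the member to a thread over its period, and by (L3) back through the preceding period to some $\tau^i$. This is a connection of the second kind.

By induction on formulae, any fulfilling thread with the atoms of a run lists exactly the closure formulae true along that run. The two facts just shown give the step for $\K$. So $\theta$ is satisfied.

Conversely, let $\theta$ hold in a finite system at time $n$. Making the states reachable in exactly $n$ steps initial, we may assume $n=0$. Let $P_n$ consist of the Hintikka sets true at time $n$. Consider the triples $(n,s,\sigma)$ such that some run has state $s$ and Hintikka set $\sigma$ at time $n$. For $n>0$, take as parent the preceding triple of one such run. The resulting forest has bounded width, and hence finitely many infinite branches.

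The Hintikka sets on the $i$th branch form a thread $\tau^i$. Its states form a run, and the true Hintikka sets of that run form a fulfilling thread $\sigma^i$ with the same atoms. By K\"onig's lemma, a triple on no infinite branch has finitely many descendants. So for every $m$, condition (L3) holds for all sufficiently large $m'$.

If $\tau^i$ and $\tau^j$, $i\neq j$, meet infinitely often, this property survives the deletion of the $j$th pair: apply it at a meeting time after $m$. Among more than $N$ threads, two meet infinitely often. So we can reduce to at most $N$ pairs, and repeat some to have exactly $N$. We now have an infinite path of nodes. Let $m$ be a position whose node recurs infinitely often. Any sufficiently late recurrence $m'$ satisfies (L1)--(L3).
\end{proof}

\begin{theorem}\label{thm:blind}
Satisfiability of linear formulae, with any coalitional operators, in finite synchronous systems with no learning and a unique initial state is EXPSPACE-complete.
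\end{theorem}

\begin{proof}
Guess the path node by node. It suffices to store the node at $m$, the current node, the current members and pending formulae of the at most $2N$ threads in (L1) and (L2), and the set of members reachable from the $\tau^i_m$. This takes exponential space, and Savitch's theorem applies.

For hardness, take a deterministic cyclic machine on $2^n$ cells. State that all runs carry the same sequence of transitions, leading with matching states from the initial state to acceptance. Each run also carries an $n$-bit counter, incremented modulo $2^n$, and an initially blank register, overwritten by $\wrt(c)$ after each moment with counter $0$. At each transition $c$, require some run to have counter $0$ and register $\rd(c)$. This forces (\ref{eq:tape}). An accepting computation gives a finite model with one run for each initial value of the counter.
\end{proof}

\section{Concluding remarks}

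For languages with all individual knowledge operators, we have determined when the existence of a finite-state model with perfect recall is decidable, and in those cases the procedure constructs one. Some questions remain. By Example~\ref{ex:sync}, the synchronous axiom systems of \cite{HMV04} are incomplete for finite systems, and it would be interesting to find natural axioms for the decidable cases. We have not classified languages that omit some individual operators, nor the other classes of systems without learning. Finally, for asynchronous agents, Example~\ref{ex:async} separates finite from finitely branching satisfiability, and our procedure decides only the former.

\begin{thebibliography}{99}
\bibitem{Boj15} M.~Boja\'nczyk. Star height via games. In \emph{LICS}, 2015. arXiv:1708.03603.
\bibitem{BMM24} L.~Bozzelli, B.~Maubert, and A.~Murano. On the complexity of model checking knowledge and time. \emph{ACM Trans. Comput. Logic}, 25, 2024.
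\bibitem{CKS81} A.~Chandra, D.~Kozen, and L.~Stockmeyer. Alternation. \emph{J. ACM}, 28, 1981.
\bibitem{CL08} T.~Colcombet and C.~L\"oding. The nesting-depth of disjunctive $\mu$-calculus for tree languages and the limitedness problem. In \emph{CSL}, 2008.
\bibitem{Dima08} C.~Dima. Revisiting satisfiability and model-checking for CTLK with synchrony and perfect recall. In \emph{CLIMA}, 2008.
\bibitem{EJ91} E.~A. Emerson and C.~Jutla. Tree automata, mu-calculus and determinacy. In \emph{FOCS}, 1991.
\bibitem{FHV92} R.~Fagin, J.~Halpern, and M.~Vardi. What can machines know? On the properties of knowledge in distributed systems. \emph{J. ACM}, 39, 1992.
\bibitem{GS09} V.~Goranko and D.~Shkatov. Tableau-based decision procedure for full coalitional multiagent temporal-epistemic logic of linear time. arXiv:0902.2104, 2009.
\bibitem{GK72} Yu.~Gurevich and I.~Koryakov. Remarks on Berger's paper on the domino problem. \emph{Siberian Math. J.}, 13, 1972.
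\bibitem{HMV04} J.~Halpern, R.~van der Meyden, and M.~Vardi. Complete axiomatizations for reasoning about knowledge and time. \emph{SIAM J. Comput.}, 33, 2004. arXiv:cs/0208033.
\bibitem{HV89} J.~Halpern and M.~Vardi. The complexity of reasoning about knowledge and time. I. Lower bounds. \emph{J. Comput. System Sci.}, 38, 1989.
\bibitem{HWZ00} I.~Hodkinson, F.~Wolter, and M.~Zakharyaschev. Decidable fragments of first-order temporal logics. \emph{Ann. Pure Appl. Logic}, 106, 2000.
\bibitem{KLWZ04} R.~Kontchakov, C.~Lutz, F.~Wolter, and M.~Zakharyaschev. Temporalising tableaux. \emph{Studia Logica}, 76, 2004.
\bibitem{MZ20} C.~Mascle and M.~Zimmermann. The keys to decidable HyperLTL satisfiability: small models or very simple formulas. In \emph{CSL}, 2020. arXiv:1907.05070.
\bibitem{MS99} R.~van der Meyden and N.~Shilov. Model checking knowledge and time in systems with perfect recall. In \emph{FSTTCS}, 1999.
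\bibitem{MV98} R.~van der Meyden and M.~Vardi. Synthesis from knowledge-based specifications. In \emph{CONCUR}, 1998. Full version: arXiv:1307.6333.
\bibitem{Pit07} N.~Piterman. From nondeterministic B\"uchi and Streett automata to deterministic parity automata. \emph{Log. Methods Comput. Sci.}, 3, 2007.
\bibitem{Sch16} S.~Schmitz. Complexity hierarchies beyond elementary. \emph{ACM Trans. Comput. Theory}, 8, 2016.
\bibitem{Tho97} W.~Thomas. Languages, automata, and logic. In \emph{Handbook of Formal Languages}, volume~3. Springer, 1997.
\bibitem{VW94} M.~Vardi and P.~Wolper. Reasoning about infinite computations. \emph{Inform. and Comput.}, 115, 1994.
\end{thebibliography}

\end{document}
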